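# NEARLY TIGHT DETERMINISTIC BOUNDS ON THE NUMBER OF PROJECTIONS NEEDED TO MINIMIZE AN ARBITRARY NORM OVER A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point of least norm is sought in a closed convex subset of $\mathbb R^n$, such as the set of nonnegative solutions of $Ax=b$. The norm is arbitrary and known, the set is accessed only through Euclidean projections, and only these projections are counted. For every norm and every relative accuracy $\varepsilon\in(0,1]$, we determine how many projections a deterministic algorithm needs in the worst case over closed convex sets. The answer is the depth of a pair of binary trees in the unit ball and the dual ball, up to factors polylogarithmic in $n$, $1/\varepsilon$ and the distortion of the norm. For the $\ell^p$-norm with fixed $1<p<\infty$ it is $\min\{n,(n/\varepsilon)^{|p-2|/(2p+|p-2|)}\}$ up to such factors, and the lower bound then holds already for nonnegative solutions of linear systems.

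**Key words.** Least norms, Least distance programming, Oracle complexity, Sequential fat-shattering dimension.

## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and consider the problem
$$\min\{\|x\|\mid x\in K\}.\tag{P}$$
The motivating case is
$$K=\{x\mid Ax=b,\ x\ge0\}.\tag{1.1}$$
For (1.1), Bahi and Ross [3] gave a method that solves one least distance problem per iteration, that is, it computes one Euclidean projection $P_K(a)$. Their Theorem 4.3 proves convergence for strictly convex smooth norms, without a rate. We keep their subproblem, drop all assumptions on the norm, and find how many subproblems are needed.

Our algorithms are deterministic, know the norm, and see $K$ only through $P_K$. All other computation is exact and free. For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a point of $K$ whose norm is at most $1+\varepsilon$ times the value of (P). Let $N(\varepsilon)$ be the least number of projections with which an algorithm finds an $\varepsilon$-solution for every nonempty closed convex $K$.

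Write $|\cdot|$ for the Euclidean norm, and rescale the given norm so that $|x|\le\|x\|\le\kappa|x|$. Put $L=\log(3n\kappa/\varepsilon)$. The main result, Theorem 4.5, is
$$cL^{-1}(1+\Delta(\varepsilon))\le N(\varepsilon)\le c'L^{25}(1+\Delta(\varepsilon)),\tag{1.2}$$
where $c,c'>0$ are absolute and $\Delta(\varepsilon)$ is a geometric index of the norm, defined by (2.2). Section 5 treats the $\ell^p$-norm.

Splitting methods such as [5] give bounds of order $\kappa/\varepsilon$. For $\ell^p$-norms and affine $K$, Adil, Kyng, Peng and Sachdeva [1] obtain our exponent of $n$ with logarithmic dependence on $1/\varepsilon$, using the stronger subproblem of reweighted least squares. Nearly optimal first-order methods on $\ell^p$-balls, based on slowly moving centers of nested sets, appear in [9, 10, 11].

The closest general result is due to Bullins, Guzmán, Martínez-Rubio and Molina [4]. They bound the complexity of Lipschitz optimization by sequential fat-shattering dimensions at all scales. Their argument gives rates no faster than $1/T$ in $T$ steps, even on an interval, so it cannot be tight for all convex sets. Our main geometric step, Corollary 4.3, shows that for Euclidean cuts the dimension at a single scale suffices, for every compact convex set. To our knowledge, neither this nor (1.2) was known.

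The minimax and multiscale symmetrization arguments in Lemma 4.2 follow [4, 14], and the weights there are inspired by the leverage scores of [15]. The algorithm draws on level methods [8] and on the reading of a projection as a cut in projective splitting [6]. The lower bounds use resisting oracles in the sense of [13].

## 2. Main notation and duality

Let $B$ and $B'$ be the unit balls of $\|\cdot\|$ and of the dual norm $\|\cdot\|'$. Distances and unnamed balls are Euclidean. We write $u\lesssim w$ if $u\le cw$ for an absolute constant $c$.

An *$\alpha$-tree* in a set $C$ is a finite rooted binary tree whose leaves are points of $C$. Each inner node carries a unit vector $v$ and a number $s$, such that $\langle v,x\rangle\ge s+\alpha$ for the leaves below one child and $\langle v,x\rangle\le s-\alpha$ for those below the other. Any nonempty set of leaves is again the leaf set of an $\alpha$-tree, of no greater depth. The tree is *complete of depth $k$* if it has $2^k$ leaves, all at depth $k$. Its *center* is then the mean of its leaves.

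The largest depth $d_\alpha(C)$ of a complete $\alpha$-tree in $C$ is the sequential fat-shattering dimension [14]. Leaves are $2\alpha$-separated, so if $C$ lies in a ball of radius $R$,
$$d_\alpha(C)\le n\log_2(1+R/\alpha).\tag{2.1}$$

We define $\Delta(\varepsilon)$ as the largest $k$ for which there are a complete $\alpha$-tree in $B$ and a complete $\beta$-tree in $B'$, both of depth $k$, whose centers $\bar x,\bar g$ satisfy
$$\alpha\beta\ge\max\{\varepsilon,\ 1-\langle\bar g,\bar x\rangle\}.\tag{2.2}$$
If $k\ge1$ then $\alpha\le1$ and $\beta\le\kappa$. Hence $\alpha\ge\varepsilon/\kappa$, $\beta\ge\varepsilon$ and $\Delta(\varepsilon)\lesssim nL$.

For compact convex $C$ we define the *cutting number* $M_\alpha(C)$ recursively. It is $0$ exactly when $C$ is empty. It is at most $r\ge1$ if there is a point $c$ such that $M_\alpha(C')\le r-1$ for all compact convex $C'\subset C$ with $\operatorname{dist}(c,C')\ge\alpha$. A point that works for $r=M_\alpha(C)$ is called *optimal*. The cutting number is nondecreasing in $C$ and nonincreasing in $\alpha$.

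If $\hat c$ is the point of $C$ nearest to $o$, then
$$|x-o|^2\ge|\hat c-o|^2+|x-\hat c|^2\qquad(x\in C).\tag{2.3}$$
For nonempty $C$ in the ball of radius $R$ about $o$, we have
$$1+d_\alpha(C)\le M_\alpha(C)\le1+R^2/\alpha^2.\tag{2.4}$$
The first inequality holds because one side of each node is at distance at least $\alpha$ from any given point. The second follows by always choosing $c=\hat c$.

The next lemma links a projection to a primal point $x$ and a dual point $g$.

**Lemma 2.1.** *If $\langle z-a,x-z\rangle\ge0$ and $\lambda>0$, then $4\lambda\langle g,z-x\rangle\le|a-x+\lambda g|^2$ for every $g$.*

Proof. With $w=z-x$, the hypothesis reads $|w|^2\le\langle a-x,w\rangle$. Thus $\lambda\langle g,w\rangle\le\langle a-x+\lambda g,w\rangle-|w|^2\le|a-x+\lambda g|^2/4$. □

**Lemma 2.2.** *Let $S$ be the leaf set of an $\alpha$-tree of depth at most $d$, let $o\in\mathbb R^n$, and let $m\ge1$ be an integer. Then $S$ splits into at most $(d+1)^m$ classes $S_i$, each of which is a singleton or satisfies*
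$$\operatorname{dist}(o,\operatorname{conv}S_i)^2\ge\operatorname{dist}(o,\operatorname{conv}S)^2+m\alpha^2.$$
*Consequently, for nonempty compact convex $C$,*
$$d_\alpha(C)\le m\,M_{\sqrt m\alpha}(C)\log_2(1+d_\alpha(C)).\tag{2.5}$$

Proof. Let $\hat c$ be the point of $\operatorname{conv}S$ nearest to $o$. Descend from the root, always taking the side of the hyperplane $\langle v,\cdot\rangle=s$ on which $\hat c$ lies. We reach one leaf and leave aside at most $d$ subtrees, each in a halfspace at distance at least $\alpha$ from $\hat c$. By (2.3) this proves the case $m=1$, and iteration gives the general case.

Taking $o$ optimal, induction on $r=M_{\sqrt m\alpha}(\operatorname{conv}S)$ gives $|S|\le(d+1)^{mr}$. This implies (2.5). □

A *predictor* is a real function $f$ of finite sequences of vectors. The following covering lemma is from [14].

**Lemma 2.3.** *Let $C\neq\emptyset$ lie in a ball of radius $R$. There is a family of at most $(1+T(2R/\alpha+2))^{d_\alpha(C)}$ predictors with this property: for every $x\in C$ and all $v_1,\dots,v_T$ of length at most $1$, some member satisfies $|f(v_1,\dots,v_t)-\langle v_t,x\rangle|\le2\alpha$ for all $t$.*

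Proof. By scaling, assume $|v_t|=1$. Keep a set $C'\ni x$, initially $C$, and cut it into the slabs $j\alpha\le\langle v_t,\cdot\rangle<(j+1)\alpha$. Two slabs with the same $d_\alpha$ as $C'$ have indices differing by at most $2$, since otherwise $C'$ would contain a deeper tree. So one number is within $2\alpha$ of $\langle v_t,\cdot\rangle$ on all these slabs.

Output this number if $x$ lies in one of them. Otherwise record $(t,j)$, where $j$ indexes the slab of $x$, output $j\alpha$, and replace $C'$ by that slab. There are at most $d_\alpha(C)$ records, and their list determines the predictor. □

A predictor with error less than $\beta$ determines the path to a leaf of a $\beta$-tree. The size of such a family therefore bounds the number of leaves of any $\beta$-tree of depth at most $T$.

**Lemma 2.4** (cf. [4]). *The $\ell^1$-ball of radius $r$ in $\mathbb R^T$ has $d_\alpha\le(r/\alpha)\sqrt{\pi\log 2T}$.*

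Proof. Let $h_0,h_1$ be the support functions of the leaf sets below the two children of a node $(v,s)$. Along $v$, the function $h_1-h_0$ is monotone with slope at least $2\alpha$ in absolute value. For a standard Gaussian argument,
$$\mathbb E\max(h_0,h_1)=\tfrac12\mathbb E(h_0+h_1)+\tfrac12\mathbb E|h_1-h_0|\ge\tfrac12\mathbb E(h_0+h_1)+\alpha\sqrt{2/\pi}.$$
The expected support function is $0$ at a leaf and at most $r\sqrt{2\log 2T}$ at the root. □

Unit vectors $v_1,\dots,v_m$ are *$\beta$-shattered* by a compact convex $C$ if $\{(\langle v_i,x\rangle)_i\mid x\in C\}$ contains a translate of $[-\beta,\beta]^m$. By convexity, the largest such $m$ is the usual fat-shattering dimension $\operatorname{fat}_\beta(C)$. We use three published results.

**(F1)** [7] For finitely many real concave functions on a convex set, either all are positive at some common point, or some convex combination of them is everywhere nonpositive.

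**(F2)** (Pisier; see [12, Chapter 14].) Let $x(\cdot)$ map $\{\pm1\}^m$ into the unit ball of a normed space of dimension at most $n$. Let $\epsilon$ be uniform and $b_i=\mathbb E\,\epsilon_ix(\epsilon)$. Then the expected norm of $\sum\epsilon_ib_i$ is at most $\Lambda=c_0\log 2n$, with $c_0$ absolute.

**(F3)** [2] Let $C$ have diameter at most $R$, and fix $T$ unit vectors. Suppose that any two points of $S\subset C$ differ by more than $\delta$ along one of them. Then $\log|S|\lesssim(1+\operatorname{fat}_{\delta/16}(C))\log^2(2+T+R/\delta)$.

## 3. Algorithm

The algorithm tests trial values $r$ for the value of (P). In each test, $X$ holds the remaining candidates for a point of $B\cap(K/r)$, and $G$ holds the candidates for a functional separating these two sets.

**Algorithm 3.1**

**Step 0.** Let $x^*=P_K(0)$, $l=|x^*|$ and $k=\Delta(\varepsilon)+1$.

**Step 1.** If $\|x^*\|\le(1+\varepsilon)l$, return $x^*$. Otherwise set $r=\sqrt{l\|x^*\|/(1+\varepsilon/2)}$, $X=B$, $G=B'$, $\alpha=1$, $\beta=\kappa$.

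**Step 2.** If $\alpha\beta\ge\varepsilon$, let $Y$ be the closed convex hull of the centers of the complete $\alpha$-trees of depth $k$ in $X$. Define $H$ likewise from the $\beta$-trees in $G$. If $\alpha\beta<\varepsilon$, let $Y=X$ and $H=G$.

**Step 3.** While $Y$ and $H$ are both nonempty, repeat the following. Take $c,c'$ optimal for $M_{\alpha/2}(Y)$ and $M_{\beta/2}(H)$, and compute
$$a=c-(\alpha/\beta)c',\qquad z=P_K(ra)/r.$$
Intersect $X$ and $Y$ with $\{x\mid\langle z-a,x-z\rangle\ge0\}$. Intersect $G$ and $H$ with $\{g\mid\langle g,z\rangle\ge1+\varepsilon/2\}$.

**Step 4.** If $\alpha\beta\ge\varepsilon$, halve $\alpha$ when $Y$ is empty and halve $\beta$ otherwise, and go to Step 2.

**Step 5.** If $X$ is empty, set $l=r$. Otherwise let $x^*$ be a point of least norm in the convex hull of the points $rz$ found in this test. Go to Step 1.

**Lemma 3.2.** *An execution of Step 3 uses at most $M_{\alpha/2}(X)+M_{\beta/2}(G)$ projections, with $X,G$ taken at its start.*

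Proof. We have $1+\varepsilon/2-\langle g,x\rangle\ge\alpha\beta/4$ on $Y\times H$. This is clear if $\alpha\beta<\varepsilon$. Otherwise $k>\Delta(\varepsilon)$ gives $1-\langle\bar g,\bar x\rangle>\alpha\beta$ for every pair of centers, and bilinearity extends the bound to the hulls.

Suppose that after an iteration there remain $x\in Y$ and $g\in H$ with $|x-c|<\alpha/2$ and $|g-c'|<\beta/2$. Lemma 2.1 with $\lambda=\alpha/\beta$ gives $\langle g,z-x\rangle<\alpha\beta/4$, a contradiction. So each iteration lowers $M_{\alpha/2}(Y)+M_{\beta/2}(H)$. □

**Lemma 3.3.** *The algorithm returns an $\varepsilon$-solution after $O(L^2)$ executions of Step 3. At the start of each, $\alpha\ge\varepsilon/(2\kappa)$ and $\beta\ge\varepsilon/2$. Moreover, $X$ contains no complete $2\alpha$-tree of depth $k$, and $G$ contains no complete $2\beta$-tree of depth $k$.*

Proof. The assertions about trees hold after Step 1. If $Y$ is empty when Step 4 halves $\alpha$, then $X$ has no complete $\alpha$-tree of depth $k$. Indeed, its center would have belonged to $Y$ and survived every cut. The same applies to $G$.

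Throughout, $\alpha\le1$, $\beta\le\kappa$ and $\alpha\beta\ge\varepsilon/2$. This gives the bounds on $\alpha,\beta$, and $O(L)$ executions per test.

In Step 5, one of $X,G$ is empty. Since $X\supset B\cap(K/r)$, the number $l$ remains a lower bound for the value of (P). If $G$ is empty, the minimax theorem shows that the new $x^*\in K$ has norm less than $(1+\varepsilon/2)r$. So each test replaces $q=\|x^*\|/((1+\varepsilon/2)l)$ by at most $\sqrt q$. Initially $q\le\kappa$, and the algorithm stops once $\log q\le\varepsilon/4$. Hence there are $O(L)$ tests. □

## 4. Convergence

We must bound cutting numbers by depths of trees. Until Corollary 4.3, $C$ is a nonempty compact convex set of diameter at most $R$, translated so that $0\in C$. We put
$$k=1+d_\alpha(C),\qquad\ell=\log(3n+R/\alpha).$$
The first lemma shows that, once a few directions are removed, the depth of trees decays inversely with their scale.

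**Lemma 4.1.** *For suitable absolute constants $c_1,c_2\ge2$, put $\alpha_1=c_1\ell^2\alpha$ and $W=c_2\ell^6k\alpha$. There is a subspace $V$ with $\dim V\lesssim\ell k$ such that $D=P_{V^\perp}C$ has diameter at most $W$ and*
$$d_\beta(D)\le W/\beta\qquad\text{for all }\beta\ge\alpha_1.$$

Proof. *Choice of $V$.* Let $P$ be the number of predictors given by Lemma 2.3 for $C$, $\alpha$ and $T=n$. Let $m_0\lesssim\ell k$ be the least integer with $2^{m_0-1}>P^2$, and put $W_0=16\Lambda m_0\alpha\lesssim\ell^2k\alpha$.

Start with $V=\{0\}$. Suppose that for some $1\le m\le m_0$ there are $v_1,\dots,v_m\in V^\perp$ that are $(W_0/m)$-shattered by $C$. Choose preimages $x(\epsilon)\in C$ of the vertices of the cube, and apply (F2) to the norm with unit ball $C-C$ on the span of $C$. The resulting vectors satisfy $\langle v_i,b_j\rangle=\delta_{ij}W_0/m$. Add this block of vectors $b_j$ to $V$ and repeat.

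Suppose that the total size of the blocks reaches a value $t\in[m_0,2m_0)$. The matrix of all $\langle v_i,b_j\rangle$ is triangular and nonsingular, so $t\le n$. For $\epsilon\in\{\pm1\}^t$ put
$$u(\epsilon)=\sum_{\text{blocks }I}\frac{|I|}{t}\sum_{i\in I}\epsilon_ib_i.$$
By (F2) and Markov's inequality, at least half of the points $u(\epsilon)/(2\Lambda)$ lie in $C-C$. Any two of them differ by $W_0/(t\Lambda)>8\alpha$ along some $v_i$, namely one in the last block where their signs differ. But $P^2$ differences of predictors approximate $C-C$ within $4\alpha$ along all the $v_i$. Thus $2^{t-1}\le P^2$, a contradiction.

So the process stops with $\dim V<m_0$. Taking $m=\lceil W_0/\beta\rceil$, we obtain
$$\operatorname{fat}_\beta(D)<W_0/\beta\qquad(\beta\ge16\Lambda\alpha).\tag{4.1}$$
In particular, $\operatorname{diam}D<2W_0$.

*Doubling a tree.* Consider a $\beta'$-tree in $D$ with $\nu$ leaves and depth at most $h$, and let $0<\delta<\beta'$. Say that leaves $y,y'$ *agree on* a leaf $\omega$ if $|\langle v,y-y'\rangle|\le\delta$ for every $v$ on the path to $\omega$. Call them *close* if they agree on at least half of the leaves.

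Let $S$ be a maximal set of leaves no two of which are close. By a union bound, some choice of $2h+1$ paths exhibits a disagreement for every pair in $S$. So (F3) bounds $|S|$, with $T=h(2h+1)$.

Some $y_0\in S$ is close to at least $\nu/|S|$ leaves. Hence there are at least $\nu^2/(2|S|)$ pairs $(\omega,y)$ such that $y$ and $y_0$ agree on $\omega$. Their midpoints are the leaves of a $(\beta'-\delta)/2$-tree in $D$ of depth at most $2h$. To see this, first follow the path to $\omega$ with thresholds $(s+\langle v,y_0\rangle)/2$, and then the path to $y$ with thresholds $(s+\langle v,\omega\rangle)/2$.

*Iteration.* We may assume $\alpha_1\le\beta\le\min(W_0,R)$. Choose $J$ with $\alpha_1\le2^{-J}\beta<2\alpha_1$, so that $J\le2\ell$. Starting from a complete $\beta$-tree of depth $d_\beta(D)$, double $J$ times, with $\delta_i=2^{-i}\beta/(4\ell)$ for $0\le i<J$. After $i$ doublings the margin is $2^{-i}\beta(1-i/(4\ell))$, and all depths are $e^{O(\ell)}$.

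For $c_1$ large, (4.1) applies at each $\delta_i/16$, and the final margin exceeds $2\alpha$. The numbers $\nu_i$ of leaves therefore satisfy
$$\log\nu_{i+1}\ge2\log\nu_i-O(\ell^32^iW_0/\beta).$$
Since $d_\alpha(D)\le d_\alpha(C)$, Lemma 2.3 gives $\log\nu_J\lesssim\ell k$. Hence
$$d_\beta(D)\lesssim2^{-J}\ell k+\ell^4W_0/\beta\lesssim\ell^6k\alpha/\beta.\qquad\square$$

The set may still be very wide in the directions of $V$. We handle these by writing each new cut in terms of the earlier ones. The slacks of the earlier cuts then act as coordinates in an $\ell^1$-ball.

**Lemma 4.2.** *There is an absolute $c_3$ such that $M_{c_3\ell^2\alpha}(C)\lesssim\ell^7k$.*

Proof. Let $\gamma\ge\alpha$, $0<\eta\le1$ and an integer $T\ge1$ be parameters, fixed at the end. No implied constant depends on them. Suppose that $M_{2\gamma}(C)>T$. By (2.4), $2\gamma\le R$ and $\log T\lesssim\ell$.

*A tree of cuts.* Let $C'\subset C$ have $M_{2\gamma}(C')>r\ge1$. For each $c\in C$ there are a set $C''\subset C'$ with $M_{2\gamma}(C'')>r-1$ and a unit vector $v$, such that
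$$\phi(x)=\langle v,x-c\rangle-\gamma$$
is at least $\gamma$ on $C''$. The open sets $\{\phi<0\}$ cover $C$. By compactness and the minimax theorem, finitely many of these functions satisfy $\sum\pi_i\phi_i\le0$ on $C$, with weights $\pi_i>0$.

Recursion gives a finite tree of depth $T$ with such a family at every inner node. For each path $\phi_1,\dots,\phi_T$, fix a point $x\in C$ with $\phi_t(x)\ge\gamma$ for all $t$. Note that $|\phi|\le2R$ on $C$.

*Weights.* In $\mathbb R\times V\times V^\perp$, write $\phi(x)=\langle a,\psi(x)\rangle$ with
$$\psi(x)=(\alpha,\ \alpha P_Vx/R,\ P_{V^\perp}x),\qquad a=(\phi(0)/\alpha,\ RP_Vv/\alpha,\ P_{V^\perp}v).$$
Along a path define
$$Q_t=I+\eta^2\sum_{s\le t}w_s^2a_sa_s^{\mathsf T},\qquad w_t=\min\{1,\langle a_t,Q_{t-1}^{-1}a_t\rangle^{-1/2}\}.$$
Each step with $w_t<1$ multiplies the determinant by $1+\eta^2$. On the other hand, Fischer's determinant inequality for the blocks $\mathbb R\times V$ and $V^\perp$ gives
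$$\log\det Q_T\le(1+\dim V)\log(1+5TR^2/\alpha^2)+\eta^2\sum w_t^2.$$
If $\sum w_t\le T/4$, the left side is at least $\frac34T\log(1+\eta^2)\ge\eta^2T/2$, and so $\eta^2T\lesssim\ell^2k$. We will take $\eta^2T$ larger than this bound. Then on every path the numbers $\xi_t=w_t\phi_t(x)>0$ satisfy
$$\gamma T/4\le\Sigma:=\sum\xi_t\le2RT.\tag{4.2}$$

For any cut $\phi$ available at time $t$, with vector $a$ and weight $w$, put $u=wQ_{t-1}^{-1}a$. Put $\lambda_s=\eta w_s\langle a_s,u\rangle$ for $s<t$, and $\lambda_s=0$ for $s\ge t$. Expanding $wa=Q_{t-1}u$ gives
$$w\phi(x)=\langle u,\psi(x)\rangle+\langle\lambda,\eta\xi\rangle,\qquad|u|^2+|\lambda|^2=\langle u,Q_{t-1}u\rangle\le1.\tag{4.3}$$
The vectors $u,\lambda$ depend only on this cut and the preceding path.

*Symmetrization.* At each node draw two cuts independently, with probabilities proportional to $\pi_i/w_i$. A fair coin selects the one to be followed. Let $\xi'_t$ be the weighted value of the other cut at the final point $x$.

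Given the followed path, $\mathbb E\xi'_t\le0$. Since $\sum\xi'_t\ge-2RT$, Markov's inequality and (4.2) show that
$$\sum\xi'_t\le\Sigma/16\tag{4.4}$$
with probability at least $e^{-\ell}/200$.

Let $\rho$ range over the powers of two in $[\alpha T/4,4RT]$. Let $\beta$ range over the numbers $8\alpha_12^j\le\min(R,W+\eta\rho)$, $j\ge0$. Each takes $O(\ell)$ values. Apply Lemma 2.3 at scale $\beta/8$, with horizon $2T$, to $D$ and to the $\ell^1$-ball of radius $\eta\rho$ in $\mathbb R^T$. Give the predictors the vectors $P_{V^\perp}u$ and $\lambda$, respectively, in the order in which the cuts were drawn, and add their outputs. By Lemmas 4.1 and 2.4, this yields a family $\mathcal F$ with
$$\log|\mathcal F|\lesssim\ell^{3/2}(W+\eta\rho)/\beta.$$
The first two components of $\psi$ contribute at most $2\alpha$ to (4.3). So whenever $\Sigma\le\rho$, some member of $\mathcal F$ predicts all $\xi_t,\xi'_t$ within $\beta$.

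Fix a member. Let $I_t,I'_t$ indicate that its prediction is at least $3\beta$ for the followed cut and for the other cut, respectively. Both predictions are made before the coin is tossed, and $(e^{1/3}+e^{-2/3})/2<1$. Thus $\exp\frac13\sum_{s\le t}(I_s-2I'_s)$ is a supermartingale, and
$$\mathbb P\Big(\sum I_t>2\sum I'_t+U\Big)\le e^{-U/3}.$$
The same holds for predictions at most $-3\beta$, with the two cuts exchanged.

Take $U_\beta=c\,\ell^{3/2}(W+\eta\rho)/\beta$, which is at least $c\ell$. For a large absolute $c$, a union bound shows that some outcome satisfies (4.4) and avoids these events for all $\rho$, $\beta$ and all members. For this outcome choose $\rho\in[\Sigma,2\Sigma)$. As all $\xi_t$ are positive,
$$\#\{\xi_t\ge4\beta\}\le2\,\#\{\xi'_t\ge2\beta\}+U_\beta,\qquad\#\{\xi'_t\le-4\beta\}\le U_\beta.$$

Multiply by $4\beta$ and sum over $\beta$. Larger scales are not needed, because $|\xi_t|,|\xi'_t|\le2\min(R,W+\eta\rho)$. With $E=32\alpha_1T+4\sum_\beta\beta U_\beta$, we get
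$$\Sigma\le8\sum(\xi'_t)_++E,\qquad\sum(\xi'_t)_-\le E.$$
By (4.4), $\Sigma\le18E\lesssim\alpha_1T+\ell^{5/2}(W+\eta\Sigma)$.

*Parameters.* Take $\eta$ to be a small constant multiple of $\ell^{-5/2}$, so that the last term is absorbed. Take $T$ to be a large constant multiple of $\ell^7k$, rounded up, so that (4.2) holds. Then $\gamma T/4\le\Sigma\lesssim\ell^2\alpha T$. This is impossible when $\gamma$ is a large constant multiple of $\ell^2\alpha$. □

**Corollary 4.3.** *For every nonempty compact convex $C$,*
$$1+d_\alpha(C)\le M_\alpha(C)\le M_{\alpha/4}(C)\lesssim\ell^{23}(1+d_\alpha(C)).$$

Proof. Only the last inequality needs proof. Put $\alpha'=\alpha/(c\ell^2)$. Passing to $\alpha'$ increases $\ell$ by at most $\log(c\ell^2)$. So for a large absolute $c$, Lemma 4.2 gives $M_{\alpha/4}(C)\lesssim\ell^7(1+d_{\alpha'}(C))$.

Choose $m\lesssim\ell^8$ with $\sqrt m\,\alpha'\ge c_3\ell^2\alpha$. By (2.5), (2.1) and Lemma 4.2,
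$$d_{\alpha'}(C)\lesssim\ell^9M_{c_3\ell^2\alpha}(C)\lesssim\ell^{16}k.\qquad\square$$

We now show that no algorithm does much better.

**Lemma 4.4.** $\Delta(\varepsilon)\lesssim L\,N(\varepsilon)$.

Proof. Let $k=\Delta(\varepsilon)\ge1$. Take trees as in (2.2), and let $\delta\le\alpha\beta$ be the right side of (2.2). Consider an algorithm that uses $m-1$ projections, and treat its output as an $m$-th query.

Draw leaves $x$ and $g$ independently and uniformly. We construct the answers by exposing items of information, each about $x$ alone or about $g$ alone. Given the exposed items, $(x,g)$ is then uniform on a product $S\times S'$. Call the state *bad*, and stop, if $S$ or $S'$ is a singleton or if the mean of $1-\langle g,x\rangle$ on $S\times S'$ exceeds $8\delta$.

*Rounding.* We keep a subspace $V$ and vectors $x_V,g_V\in V$, all initially zero. A superscript $\perp$ denotes projection on $V^\perp$. Put $\tau=\varepsilon/(10\kappa\sqrt n)$.

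To *absorb* a vector $a\notin V$, let $f=a^\perp/|a^\perp|$. Expose $\langle f,x\rangle$ and $\langle f,g\rangle$, rounded up to multiples of $\tau$. Add the corresponding multiples of $f$ to $x_V$ and $g_V$, and add $f$ to $V$. Absorbing a vector of $V$ changes nothing.

The points $\tilde x=x_V+x^\perp$ and $\tilde g=g_V+g^\perp$ always lie within $\varepsilon/(10\kappa)$ of $x$ and $g$. Hence
$$\|\tilde x\|,\ \|\tilde g\|'\le1+\varepsilon/10,\qquad|\langle\tilde g,\tilde x\rangle-\langle g,x\rangle|\le\delta.$$
Also, $S^\perp$ and $S'^\perp$ are the leaf sets of a $0.9\alpha$-tree and a $0.9\beta$-tree.

Define the *core* of a finite set $F$ as the polytope of its convex combinations with all weights at most $2/|F|$. An affine function that is nonnegative on the core is nonnegative on at least half of $F$.

Put $\sigma=1+2\delta-\langle g_V,x_V\rangle$. In a state that is not bad, the nonnegative function $1-\langle g,x\rangle$ is at most $32\delta$ on the product of the cores of $S$ and $S'$. Therefore
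$$\langle y,y'\rangle\ge\sigma-35\delta\qquad(y\in\operatorname{core}S^\perp,\ y'\in\operatorname{core}S'^\perp).\tag{4.5}$$

*Answering a query.* On receiving $a_t$, absorb it. Then repeat the following attempt until it succeeds.

(a) Let $\hat x,\hat g$ be the shortest vectors in the cores of $S^\perp,S'^\perp$. Expose whether $\langle\hat x,x^\perp\rangle\ge|\hat x|^2$ and whether $\langle\hat g,g^\perp\rangle\ge|\hat g|^2$. Both hold with probability at least $1/4$. Otherwise the attempt fails.

(b) Apply Lemma 2.2 to the current $S^\perp$ and $S'^\perp$, with $o=0$ and $100$ iterations, and expose the two classes. Unless the state is bad, all $y,y'$ in the new cores satisfy
$$|y|^2\ge|\hat x|^2+81\alpha^2,\qquad|y'|^2\ge|\hat g|^2+81\beta^2.$$
By Cauchy–Schwarz and (4.5) for the old cores, $|y||y'|\ge|\hat x||\hat g|+81\alpha\beta\ge\sigma+46\delta$. By (4.5) for the new cores, $|y||y'|+\langle y,y'\rangle>2\sigma$.

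(c) For $0<\theta<1$ it follows that
$$\max_{h\in V^\perp}\big[(1-\theta)(\langle h,y\rangle-|h|^2)+\theta(\langle h,y'\rangle-\sigma)\big]=\frac{|(1-\theta)y+\theta y'|^2}{4(1-\theta)}-\theta\sigma>0.$$
The supremum is also positive for $\theta=0$ and $\theta=1$, since $y,y'\ne0$. Apply (F1) to the vertices of the cores. It gives $h\in V^\perp$ with $\langle h,y\rangle>|h|^2$ and $\langle h,y'\rangle>\sigma$ throughout the cores.

Expose whether $\langle h,x\rangle\ge|h|^2$ and whether $\langle h,g\rangle\ge\sigma$. Both hold with probability at least $1/4$, and then the attempt succeeds.

On success put $z_t=x_V+h$ and absorb $h$. Answer with the projection $y_t$ of $a_t$ on $\operatorname{conv}\{z_1,\dots,z_t\}$.

*All queries can be answered.* Each attempt ends in success or in a bad state with probability at least $1/16$. So more than $32m$ attempts are made with probability at most $1/2$.

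The conditional mean of $1-\langle g,x\rangle$ is a nonnegative martingale starting at or below $\delta$. It exceeds $8\delta$ with probability at most $1/8$.

At most $e^{O(Lm)}$ histories arise in $32m$ attempts, and each history with a singleton side has probability at most $2^{-k}$. So if $k\ge cLm$ for a large absolute $c$, some outcome answers all $m$ queries. Fix it, and put $K=\operatorname{conv}\{z_1,\dots,z_m,\tilde x\}$ with the final $\tilde x$.

*Consistency.* Let $V,h$ be as in the definition of $z_t$, and let $z$ be $\tilde x$ or any $z_j$ with $j>t$. Since we round up,
$$z-z_t\in\mu h+(V+\mathbb Rh)^\perp\quad\text{for some }\mu\ge0.$$
Since $a_t,z_1,\dots,z_{t-1}\in V$, we have $y_t-a_t\in\mu'h+V$ with $\mu'\ge0$. Thus $\langle y_t-a_t,z-z_t\rangle\ge0$. Adding $\langle y_t-a_t,z_t-y_t\rangle\ge0$ shows that $y_t=P_K(a_t)$.

Rounding up also gives $\langle\tilde g,z_t\rangle\ge1+2\delta$ for all $t$. If the output $a_m$ is feasible, it equals $y_m$, and so
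$$\|a_m\|\ge\frac{1+2\varepsilon}{1+\varepsilon/10}>(1+\varepsilon)(1+\varepsilon/10)\ge(1+\varepsilon)\|\tilde x\|.$$
The algorithm therefore fails on $K$. Hence $k<cL(N(\varepsilon)+1)$, and clearly $N(\varepsilon)\ge1$. □

**Theorem 4.5.** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$, and let $0<\varepsilon\le1$.*

*(a) For every nonempty closed convex $K$, Algorithm 3.1 returns an $\varepsilon$-solution after $O(L^{25}(1+\Delta(\varepsilon)))$ projections.*

*(b) Every deterministic algorithm that finds an $\varepsilon$-solution for all such $K$ uses $\Omega((1+\Delta(\varepsilon))/L)$ projections on some $K$.*

*(c) Along any sequence $\varepsilon\to0$, the outputs of Algorithm 3.1 are bounded and all their cluster points solve (P). They converge if the solution is unique, in particular if the norm is strictly convex.*

Proof. By Lemmas 3.2 and 3.3 and Corollary 4.3, each of the $O(L^2)$ executions of Step 3 uses $O(L^{23}(1+\Delta(\varepsilon)))$ projections. This proves (a). Part (b) follows from Lemma 4.4 and $N(\varepsilon)\ge1$. For (c), the outputs lie in the closed set $K$ and their norms tend to the value of (P). □

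## 5. The $\ell^p$-norm case

We now evaluate the bound for the main application in [3].

**Theorem 5.1.** *Fix $1<p<\infty$, and put $s=|1/2-1/p|$ and $\theta=s/(1+s)$. There are $c_p,C_p>0$ such that, for the $\ell^p$-norm and $0<\varepsilon\le1$,*
$$c_p\min\{n,(n/\varepsilon)^\theta\}\le N(\varepsilon)\le C_p\min\{n,(n/\varepsilon)^\theta\}\log^{27}(3n/\varepsilon).$$
*The lower bound holds even if $K$, accessed only through projections, is known to have the form (1.1).*

Proof. Constants now depend on $p$. The case $p=2$ is trivial.

*Upper bound.* The index $\Delta$ is unchanged by rescaling the norm or passing to its dual. So we bound it for the usual $\ell^p$-norm with $p>2$. Let $q$ be the conjugate exponent. Take trees of depth $k\ge2$ satisfying (2.2), and put $\delta=\alpha\beta$.

By the Clarkson–Hanner inequalities, points $x,x'$ in the unit ball of $\ell^r$, $1<r<\infty$, satisfy
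$$\|(x+x')/2\|_r\le1-c_r\|x-x'\|_r^{\max(r,2)}.$$
Average this over pairs of leaves and use $\|\bar x\|_p,\|\bar g\|_q\ge1-\delta$. It follows that half of the leaves of the first tree lie in an $\ell^p$-ball of radius $O(\delta^{1/p})$, hence in a Euclidean ball of radius $O(n^s\delta^{1/p})$. Likewise, half of the leaves of the second lie in an $\ell^q$-ball of radius $R=O(\delta^{1/2})$.

Splitting coordinates at size $\beta$ places the latter ball in the sum of an $\ell^1$-ball of radius $\beta u$ and a Euclidean ball of radius $\beta\sqrt u$, where $u=(R/\beta)^q$. Count these leaves by Lemma 2.3, using scale $\alpha/3$ for the first tree and sums of predictors at scale $\beta/5$ for the second. By (2.4) and Lemma 2.4, the number $k'=(k-1)/L^{3/2}$ satisfies
$$k'\lesssim n^{2s}\delta^{2/p}/\alpha^2,\qquad k'\lesssim(\delta^{1/2}/\beta)^q.$$
Thus $\delta=\alpha\beta\lesssim n^s\delta^{1-s}(k')^{-1-s}$, and $k'\lesssim(n/\delta)^\theta\le(n/\varepsilon)^\theta$. Together with $\Delta\lesssim nL$, Theorem 4.5 gives the bound.

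*A resisting simplex.* Let $1\le\nu\le n/16$ be an integer. Reserve a block $F$ of $m\ge8\nu$ coordinates. Let $e_1,\dots,e_\nu$ be nonnegative unit vectors with disjoint supports outside $F$. Put $\zeta=8\sqrt{\nu/m}$. Let $w\ge0$ be constant and at least $\zeta$ on $F$, and let it vanish on some coordinate in the support of each $e_j$.

On query $a_t$, let $\pi(t)$ be an unused index maximizing $\langle a_t-w,e_j\rangle$. We choose a unit vector $f_t$ supported on $F$, and write $S_t=f_1+\dots+f_t$. We require $f_t$ to be orthogonal to $a_1,\dots,a_t$, to $f_1,\dots,f_{t-1}$, and to the all-ones vector. We also require it to vanish on the coordinates where $S_{t-1}$ exceeds $2\sqrt{\nu/m}$ in absolute value.

These are at most $2\nu+m/4\le m/2$ linear conditions. A vertex of the corresponding section of $[-1,1]^F$ has at least $m/2$ coordinates equal to $\pm1$. Normalizing it gives $\|f_t\|_\infty\le\sqrt{2/m}$, so that $\|S_t\|_\infty\le\zeta/2$. Put
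$$z_t=w+e_{\pi(t)}+S_{t-1}+S_t\ge0,$$
and answer with the projection $y_t$ of $a_t$ on $\operatorname{conv}\{z_1,\dots,z_t\}$. Continue, with zero queries if necessary, until $t=\nu$.

Let $K=\operatorname{conv}\{z_1,\dots,z_\nu\}$. Each barycentric coordinate is a positive multiple of an ordinary coordinate. So $K$ is the intersection of its affine hull with the orthant, and has the form (1.1).

For $j\le t<i$, the construction gives
$$\langle z_j-w,z_i-z_t\rangle=0,\qquad\langle a_t-w,z_i-z_t\rangle\le0.$$
As in Lemma 4.4, it follows that $y_t=P_K(a_t)$. Hence a feasible output after $t-1<\nu$ projections has at most $t$ nonzero barycentric coordinates $\mu_j$. We compare it with the point having all $\mu_j=1/\nu$. Take $\nu=\lfloor c\min\{n,(n/\varepsilon)^\theta\}\rfloor$ with $c$ small. If $\nu=0$, the bound follows from $N(\varepsilon)\ge1$.

*Case 1: $p>2$.* Take $m=\lfloor n/2\rfloor$ and $w=\zeta$ on $F$. Let each $e_j$ have two entries $1/\sqrt2$, on which $w$ equals $(\omega,0)$ with $\omega=1/(\nu\sqrt{2\varepsilon})$. These coordinates contribute
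$$\Phi(\mu)=\omega^p\sum_j\big[(1+\sqrt\varepsilon\,\nu\mu_j)^p+(\sqrt\varepsilon\,\nu\mu_j)^p\big]$$
to $\|x\|_p^p$. Put $U=\nu\omega^p$. The block $F$ contributes at most $m(2\zeta)^p$, which is at most $\varepsilon U$ by the choice of $\nu$.

At uniform weights $\Phi=\Phi_0\le(2^p+1)U$. So every $\varepsilon$-solution has $\Phi\le\Phi_0+O(\varepsilon U)$. Since $(1+u)^p+u^p$ has second derivative at least $2$ for $u\ge0$, the output has $\Phi\ge\Phi_0+\varepsilon U(\nu/t-1)$. Success thus requires $\nu\lesssim t$.

*Case 2: $p<2$.* Take $m=8\nu$, with $w=\zeta/\sqrt\varepsilon$ on $F$ and $w=0$ elsewhere. Let each $e_j$ be constant on $g=\lfloor n/(2\nu)\rfloor$ coordinates. These contribute $\Phi(\mu)=g^{1-p/2}\sum\mu_j^p$, with value $\Phi_0=g^{1-p/2}\nu^{1-p}$ at uniform weights.

Put $U=m(\zeta/\sqrt\varepsilon)^p$. On $F$, the entries of $x-w$ sum to zero and have size at most $\zeta$. Since $1+pu\le(1+u)^p\le1+pu+u^2$ for $u\ge-1$, this block contributes between $U$ and $(1+\varepsilon)U$.

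The choice of $\nu$ ensures $\varepsilon U\le\Phi_0$. So every $\varepsilon$-solution has $\Phi\le7\varepsilon U+4\Phi_0\le11\Phi_0$. The output has $\Phi\ge(\nu/t)^{p-1}\Phi_0$, and again success requires $\nu\lesssim t$. □

## 6. Conclusion

The convergence theorem of [3] has been extended to every norm and every nonempty closed convex set, by an algorithm with the same least distance subproblem. For each norm and each accuracy, its worst-case number of projections is optimal among deterministic algorithms, up to a power of $\log(3n\kappa/\varepsilon)$ that we have not tried to minimize.

For a general norm the hard sets are polytopes that need not have the form (1.1). For the $\ell^p$-norms with $1<p<\infty$ they can be taken in that form. The sets and points chosen in Steps 2 and 3 require no further access to $K$, but we make no claim that they can be computed efficiently.

## References

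[1] Adil, D., Kyng, R., Peng, R. and Sachdeva, S., Iterative refinement for $\ell_p$-norm regression, Proc. SODA, 2019; arXiv:1901.06764.

[2] Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D., Scale-sensitive dimensions, uniform convergence, and learnability, J. ACM, 44 (1997), 615–631.

[3] Bahi, S. and Ross, A., An algorithm for finding nonnegative minimal norm solutions of linear systems, Int. J. Numer. Anal. Model., 10 (2013), 745–755.

[4] Bullins, B., Guzmán, C., Martínez-Rubio, D. and Molina, M., The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687, 2026.

[5] Chambolle, A. and Pock, T., A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision, 40 (2011), 120–145.

[6] Eckstein, J. and Svaiter, B.F., A family of projective splitting methods for the sum of two maximal monotone operators, Math. Program., 111 (2008), 173–199.

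[7] Fan, K., Glicksberg, I. and Hoffman, A.J., Systems of inequalities involving convex functions, Proc. Amer. Math. Soc., 8 (1957), 617–622.

[8] Lemaréchal, C., Nemirovskii, A. and Nesterov, Y., New variants of bundle methods, Math. Program., 69 (1995), 111–147.

[9] Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O. and Dvinskikh, D., The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.

[10] Martínez-Rubio, D., Bullins, B., Guzmán, C. and Molina, M., Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880, 2026.

[11] Martínez-Rubio, D. and Guzmán, C., Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates, arXiv:2609.20701, 2026.

[12] Milman, V.D. and Schechtman, G., Asymptotic Theory of Finite Dimensional Normed Spaces, Lecture Notes in Math. 1200, Springer, 1986.

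[13] Nemirovski, A.S. and Yudin, D.B., Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[14] Rakhlin, A., Sridharan, K. and Tewari, A., Sequential complexities and uniform martingale laws of large numbers, Probab. Theory Related Fields, 161 (2015), 111–153.

[15] Vaidya, P.M., A new algorithm for minimizing convex functions over convex sets, Math. Program., 73 (1996), 291–341.
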